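\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[left=2.25cm,right=2.25cm,top=3cm]{geometry}
\usepackage{hyperref}

\newcommand\eps{\varepsilon}
\newcommand\R{\mathbb{R}}
\newcommand\T{\mathbb{T}}
\newcommand\E{\mathbb{E}}
\newcommand\PP{\mathbb{P}}
\newcommand\GG{\mathcal{G}}
\newcommand\RR{\mathcal{R}}
\newcommand\MM{\mathcal{M}}
\newcommand\FF{\mathcal{F}}
\newcommand\tp{\mathrm{T}}
\newcommand\OO{\mathrm{O}}
\newcommand\oo{\mathrm{o}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dv}{div}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title[Instanton expansion at long times]{The instanton expansion at long times:
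low temperature free energy and optimal control for almost every observable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}


\maketitle

\begin{abstract}
The long time free energy of a diffusion governs the large deviations of its time
averages. Over a fixed time interval, the first low temperature correction to a
free energy is obtained by integrating a Riccati equation along the instanton.
When time is sent to infinity first, this recipe has been justified only under
structural assumptions on the instantons, such as hyperbolicity. We prove that it
is correct for almost every observable. Our setting is a flat torus of any
dimension, with an arbitrary smooth drift and a constant nondegenerate noise of
covariance~$\eps D$. Almost every is meant in the sense of prevalence in~$C^k$,
for any finite $k\geq3$. The free energy is then
$Z^0+\frac\eps2\int D:K\,d\mu+\oo(\eps)$, where~$\mu$ is the Mather measure and~$K$
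is the smallest solution of the Riccati equation. Moreover, the gradient of the
optimal control converges in the mean to~$K$, and feedbacks computed offline
from the instanton reach an arbitrarily small relative entropy rate with respect to
the optimal dynamics as $\eps\to0$. The expansion and the convergence to~$K$
extend to the viscous effective Hamiltonian of any $C^3$ Tonelli Hamiltonian
obeying a standard growth bound, for almost every potential. An analytic example
shows that the formula does fail for some observables.
\end{abstract}

\section{Introduction}

This article deals with the free energy associated with a time average of a
diffusion process, when the observation time is infinite and the temperature~$\eps$
is small. This quantity, also called scaled cumulant generating function, is a
basic object of nonequilibrium statistical physics~\cite{CT,CPPRV}. It is a
principal eigenvalue, the value of an ergodic control problem, and the effective
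Hamiltonian of a viscous Hamilton--Jacobi equation~\cite{Gomes}. The optimal control
generates the trajectories responsible for a fluctuation, so it is also what one
tries to approximate in importance sampling.

For a fixed time horizon, Ferré and Grafke~\cite{FG} proposed to expand the optimal
control around the instanton, that is the most likely path. The linear part of the
control is a matrix~$K_t$ solving a Riccati equation, and the first correction to
the Freidlin--Wentzell asymptotics is $\frac\eps2\int_0^TD:K_t\,dt$, where~$D$ is the
diffusion matrix; see also~\cite{GSV}. They single out the combination of long times
and small temperatures as a difficult problem. Indeed, linearizing around a path is
in general legitimate only up to times of order~$\log(1/\eps)$. Over longer times
the Hessian of the action may have exponentially small eigenvalues, and the noise
may switch between exponentially many nearly optimal paths. Both effects can change
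the term of order~$\eps$.

The zero temperature limit~$Z^0$ of the long time free energy~$Z_\eps$ is described
by Aubry--Mather theory~\cite{Mather,Mane}, in which an invariant measure~$\mu$ of a
Hamiltonian flow takes the place of the instanton. The next term is known when the
optimal paths have a rigid structure. For reversible dynamics it comes from the
harmonic approximation~\cite{Simon,Yu}, and on a ring it can be computed by WKB
methods~\cite{PD}. Finitely many hyperbolic equilibria or periodic orbits are treated
in~\cite{Kifer80,AIPS}. For hyperbolic sets a topological pressure
appears~\cite{Kifer90}, and Anantharaman~\cite{Ana} obtained a related variational
principle for Lagrangian systems under assumptions on the Hessian of the action.
Without structural assumptions, the best result we know of is due to Tu and
Zhang~\cite{TZ}, following Evans~\cite{Evans}: the map $\eps\mapsto Z_\eps$ is~$C^1$
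for $\eps>0$, and $Z_\eps-Z^0=\OO(\eps)$. This leaves open whether a first order
coefficient exists. One cannot reduce the question to the hyperbolic case by
discarding a null set of parameters. The available results on generic
hyperbolicity~\cite{CFR,C2} concern Baire category in the~$C^2$ topology, whereas KAM
tori occupy parameter sets of positive measure.

Our main result identifies this coefficient for almost every observable, on a flat
torus of any dimension with constant nondegenerate noise. For an arbitrary smooth
drift and a prevalent observable of class~$C^k$, with $3\leq k<\infty$, we show that
\[
Z_\eps=Z^0+\frac\eps2\int D:K\,d\mu+\oo(\eps).
\]
This is the time average of the formula of~\cite{FG}. We assume nothing about the
Lyapunov exponents of~$\mu$, the geometry of its support, or the regularity and
uniqueness of solutions to the noiseless Hamilton--Jacobi equation. We prove the
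result for Tonelli Hamiltonians with a standard growth bound, so it also gives the
derivative of the effective Hamiltonian at zero viscosity for almost every potential.

A second result concerns the control, under the same conditions. On the region visited
by the optimal process, the optimal control and its gradient converge in the mean to
the momentum of the instanton and to the Riccati matrix. For diffusions we also
build, from ordinary differential equations only, feedbacks that are optimal up to an
arbitrarily small multiple of~$\eps$.

The proof turns a convexity property of the zero temperature problem into information
on the noisy one. For almost every observable, $Z^0$ responds in a H\"older way to
perturbations. This forces two independent bridges of the optimal process with the same
end points to trace the same curve, since otherwise one could gain too much by
selecting the better of the two. The Oseledets theorem then improves this
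closeness almost down to the scale~$\sqrt\eps$. Hence the optimal process
produces a negligible amount of information on the time scale~$\log(1/\eps)$. One can
therefore reveal its end point at no cost, after which the expansion around a single
instanton applies.

Section~\ref{sec:setting} introduces the free energy, the optimal process and the
instanton measures. The results are stated in Section~\ref{sec:results}, illustrated in
Section~\ref{sec:examples} and discussed in Section~\ref{sec:discussion}. Their proofs
occupy Appendices~\ref{app:prelim} to~\ref{app:control}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Ergodic control and low temperature limit}
\label{sec:setting}

We collect here the notation and the classical facts on which we rely.

\subsection{Long time free energy}
Let $\T^d=\R^d/\Gamma$ be a flat torus, $b:\T^d\to\R^d$ a smooth vector field,
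$\sigma$ an invertible $d\times d$ matrix and $D=\sigma\sigma^\tp$. Given a standard
Brownian motion~$B$, consider
\[
dX^\eps_t=b(X^\eps_t)\,dt+\sqrt\eps\,\sigma\,dB_t .
\]
The free energy of an observable $f\in C^3(\T^d)$ is
\begin{equation}\label{eq:Z}
Z_\eps=\lim_{T\to\infty}\frac\eps T\log
\E_{x_0}\left[e^{\frac1\eps\int_0^Tf(X_t^\eps)\,dt}\right].
\end{equation}
By the Feynman--Kac formula, $Z_\eps/\eps$ is a principal eigenvalue. Writing the
positive eigenfunction as~$e^{g_\eps/\eps}$, and $M:N=\Tr(M^\tp N)$, one obtains
\begin{equation}\label{eq:HJB}
H(x,\nabla g_\eps)+\frac\eps2D:\nabla^2g_\eps=Z_\eps\qquad\text{on }\T^d,
\end{equation}
with the Hamiltonian
\begin{equation}\label{eq:Hquad}
H(x,\theta)=b(x)\cdot\theta+\tfrac12\theta\cdot D\theta+f(x).
\end{equation}
We study~\eqref{eq:HJB} for the following class of Hamiltonians. It
contains~\eqref{eq:Hquad} and is stable under the addition of a~$C^3$ potential.

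\begin{assumption}\label{as:H}
The function $H\in C^3(\T^d\times\R^d)$ has a positive definite Hessian in~$\theta$,
satisfies $H(x,\theta)/|\theta|\to+\infty$ uniformly in~$x$ as $|\theta|\to\infty$, and
$|\nabla_xH|\leq C(1+|H|)$.
\end{assumption}

For each $\eps\in(0,1)$ there is then a unique constant~$Z_\eps$ for which~\eqref{eq:HJB}
has a solution, and~$g_\eps$ is unique up to an additive constant. Bernstein's method
bounds~$\nabla g_\eps$ uniformly in~$\eps$; see~\cite{Gomes} and~\cite[Lemma~2.5]{TZ}. By
Schauder estimates $g_\eps\in C^4$. We denote partial derivatives by $H_x$, $H_\theta$,
$H_{\theta x}=(\partial_{\theta_i}\partial_{x_j}H)_{ij}$, and so on.

\subsection{Optimal tilting}
The optimal process is the diffusion
\begin{equation}\label{eq:opt}
d\widetilde X_t=H_\theta\big(\widetilde X_t,\nabla g_\eps(\widetilde X_t)\big)\,dt
+\sqrt\eps\,\sigma\,dB_t .
\end{equation}
It has a unique invariant probability measure~$\rho_\eps$, with a positive~$C^2$ density.
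In the case~\eqref{eq:Hquad}, its drift is $b+D\nabla g_\eps$, and~$\nabla g_\eps$ is the
optimal control. More precisely, let~$X^v$ be the process with drift $b+Dv_t$, for an
adapted square integrable control~$v$, and set
\[
J_\eps(v)=\liminf_{T\to\infty}\frac1T\,\E\int_0^T\Big(f(X^v_t)-\tfrac12v_t\cdot Dv_t\Big)dt.
\]
It\^o's formula for~$g_\eps$ gives
\begin{equation}\label{eq:gap}
\frac{Z_\eps-J_\eps(v)}{\eps}=\limsup_{T\to\infty}\frac1{2\eps T}\,
\E\int_0^T\big|\sigma^\tp\big(v_t-\nabla g_\eps(X_t^v)\big)\big|^2dt .
\end{equation}
By Girsanov's theorem, this is the relative entropy per unit time of~$X^v$ with respect
to the optimal process.

\subsection{Low temperature regime and instanton measures}
Let~$\Phi_t$ be the flow on $\T^d\times\R^d$ of the instanton equations
\[
\dot\phi_t=H_\theta(\phi_t,\theta_t),\qquad\dot\theta_t=-H_x(\phi_t,\theta_t).
\]
We use the following statement from weak KAM theory~\cite{Mather,CIPP,Bernard}. There is a
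constant~$Z^0$ such that
\begin{equation}\label{eq:Z0}
Z^0=\max_\mu\int\big(H-\theta\cdot H_\theta\big)\,d\mu
=\min_{w\in C^1(\T^d)}\ \max_{x\in\T^d}H(x,\nabla w(x)),
\end{equation}
where~$\mu$ ranges over compactly supported $\Phi$-invariant probability measures.
Moreover, by Bernard's theorem~\cite{Bernard}, the minimum is attained at some
$u\in C^{1,1}(\T^d)$, which we fix. The maximizers are the Mather measures, which we
call \emph{instanton measures}. Invariance gives $\int\nabla u\cdot H_\theta\,d\mu=0$,
and strict convexity of~$H$ then shows that an invariant measure is an instanton measure
if and only if
\begin{equation}\label{eq:graph}
\theta=\nabla u(x)\quad\text{and}\quad H(x,\theta)=Z^0\qquad\text{on its support.}
\end{equation}
For a smooth potential~$V$, we write~$Z^0(V)$ for the constant~\eqref{eq:Z0} associated
with $H+V$. The map $V\mapsto Z^0(V)$ is convex and $1$-Lipschitz for the uniform norm.
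Every instanton measure~$\mu$ of~$H$ satisfies
\begin{equation}\label{eq:subgrad}
Z^0(V)\geq Z^0+\int V\,d\mu .
\end{equation}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Low temperature expansion at long times}
\label{sec:results}

We first select the relevant solution of the Riccati equation. We then state the
expansion of the free energy, and finally turn to approximate controls.

\subsection{The Riccati matrix of an infinitely long instanton}
Let~$\MM$ be the support of an instanton measure. Along the orbit of $z\in\MM$, the
Riccati equation for a symmetric matrix~$K_t$ is
\begin{equation}\label{eq:Ric}
\dot K_t+\RR(\Phi_tz,K_t)=0,\qquad
\RR(z,K)=H_{xx}+H_{\theta x}^\tp K+KH_{\theta x}+KH_{\theta\theta}K,
\end{equation}
with the derivatives of~$H$ evaluated at~$z$. For the Hamiltonian~\eqref{eq:Hquad} it reads
\[
\dot K_t+(\nabla b)^\tp K_t+K_t\nabla b+K_tDK_t+\theta_t\cdot\nabla^2b+\nabla^2f=0,
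\]
which is the equation of~\cite{FG} with a running cost. Since there is no final time, the
terminal condition has to be replaced by a selection rule. Fix a large constant~$A$, to be
specified in Appendix~\ref{app:prelim}. Let~$K^\tau(z)$ be the value at time~$0$ of the
solution of~\eqref{eq:Ric} on~$[0,\tau]$ with $K_\tau=-AD^{-1}$.

\begin{proposition}\label{prop:K}
Under Assumption~\ref{as:H}, the matrix $K^\tau(z)$ is well defined, continuous in
$z\in\MM$, bounded uniformly in~$(\tau,z)$, and nondecreasing in~$\tau$. If~$K(z)$ is its
limit as $\tau\to\infty$, then $t\mapsto K(\Phi_tz)$ is the smallest symmetric solution
of~\eqref{eq:Ric} on~$[0,\infty)$.
\end{proposition}

This is the classical construction of a Green bundle~\cite{CI,Arnaud}. We prove it in
Appendix~\ref{app:prelim} in the form that we need. In general~$K$ is only measurable.

\subsection{Perturbative formula for the free energy}
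Our only further hypothesis involves the zero temperature problem alone.

\begin{assumption}[H\"older response]\label{as:R}
There are $C>0$ and $\alpha\in(0,1]$ such that, for all smooth~$V$ with
$\|V\|_{C^1}\leq1$,
\[
Z^0(V)+Z^0(-V)-2Z^0\leq C\|V\|_{C^1}^{1+\alpha}.
\]
\end{assumption}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:H} and~\ref{as:R}, there is a unique instanton measure~$\mu$,
and as $\eps\to0$
\begin{equation}\label{eq:main}
Z_\eps=Z^0+\eps Z^1+\oo(\eps),\qquad Z^1=\frac12\int D:K\,d\mu .
\end{equation}
Moreover, there are couplings of $x\sim\rho_\eps$ and $z=(\phi,\theta)\sim\mu$ such that
\begin{equation}\label{eq:jet}
\E\Big[|x-\phi|+|\nabla g_\eps(x)-\theta|+|\nabla^2g_\eps(x)-K(z)|\Big]
\xrightarrow[\eps\to0]{}0 .
\end{equation}
\end{theorem}

The next result says that Assumption~\ref{as:R} holds with probability one. Let
$(e_j)_{j\geq1}$ be the real trigonometric system on~$\T^d$ (the constant~$1$, cosines and
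sines), ordered by increasing frequency. A Borel subset of~$C^k(\T^d)$ is
\emph{prevalent} if there is a compactly supported probability measure giving full mass to
all its translates~\cite{HSY}. Prevalent sets are dense.

\begin{theorem}\label{thm:ae}
Let~$H_0$ satisfy Assumption~\ref{as:H}. Fix an integer $k\geq3$, and numbers $p>1+k/d$ and
$\delta>0$. Let~$(\xi_j)$ be independent, and either all uniform on~$[-1,1]$ or all standard
Gaussian. Then, almost surely,
\[
f=\delta\sum_{j\geq1}j^{-p}\xi_je_j
\]
belongs to~$C^k$ and $H_0+f$ satisfies Assumption~\ref{as:R}. In particular,
\eqref{eq:main} and~\eqref{eq:jet} hold for $H_0+f$ for all~$f$ in a prevalent subset
of~$C^k(\T^d)$.
\end{theorem}

Taking $H_0=b\cdot\theta+\frac12\theta\cdot D\theta$, we obtain the expansion of the free
energy~\eqref{eq:Z} for every smooth drift and almost every observable.
Theorem~\ref{thm:main} is proved in Appendices~\ref{app:info} and~\ref{app:main}, and
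Theorem~\ref{thm:ae} in Appendix~\ref{app:ae}.

\begin{remark}[Relation to Lyapunov exponents]\label{rem:lyap}
The graph of~$K$ is an invariant Lagrangian bundle, which lies between the stable and the
center-stable Oseledets bundles~\cite{Arnaud}. For the Hamiltonian~\eqref{eq:Hquad},
Liouville's formula therefore gives
\[
Z^1=-\frac12\int\dv b\,d\mu-\frac12\sum_{\lambda_i>0}\lambda_i,
\]
where the~$\lambda_i$ are the Lyapunov exponents of~$(\Phi,\mu)$, counted with multiplicity.
This identity is not used in the proofs.
\end{remark}

\begin{remark}[Finite horizons and tilting parameters]
Since~$\nabla g_\eps$ is bounded, the quantity under the limit in~\eqref{eq:Z} equals
$Z_\eps+\OO(1/T)$, uniformly in~$\eps$. Hence~\eqref{eq:main} describes every joint limit in
which $\eps T\to\infty$. In large deviation theory one considers the whole family of
observables~$sf$, $s\in\R$. By Fubini's theorem, for almost every~$f$ as in
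Theorem~\ref{thm:ae} the expansion holds for Lebesgue almost every~$s$. The same is true of
the family $H(x,\theta+q)$, $q\in\R^d$, which arises for currents and in homogenization.
\end{remark}

\subsection{An approximate optimal control computed offline}
We return to the Hamiltonian~\eqref{eq:Hquad}. Fix $z\in\operatorname{supp}\mu$ and $\tau>0$.
Write $(\phi_t,\theta_t)=\Phi_tz$, and set $K_t=K^{(j+1)\tau-t}(\Phi_tz)$ for
$j\tau\leq t<(j+1)\tau$, $j\in\mathbb N$. We lift paths to~$\R^d$, start the process
at~$\phi_0$, and apply the feedback
\begin{equation}\label{eq:v}
v^\tau(t,x)=\theta_t+K_t(x-\phi_t)
-D^{-1}\big[b(x)-b(\phi_t)-\nabla b(\phi_t)(x-\phi_t)\big].
\end{equation}
The first two terms form the first order control of~\cite{FG}. The last one is quadratic near
the instanton, and prevents the process from leaving it for good. The feedback does not
depend on~$\eps$.

\begin{corollary}\label{cor:control}
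If the Hamiltonian~\eqref{eq:Hquad} satisfies Assumption~\ref{as:R}, then
\[
\lim_{\tau\to\infty}\ \limsup_{\eps\to0}\ \frac{Z_\eps-J_\eps(v^\tau)}{\eps}=0 .
\]
\end{corollary}

By~\eqref{eq:gap}, the relative entropy rate with respect to the optimal process can thus be
made arbitrarily small. The proof is in Appendix~\ref{app:control}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Examples}
\label{sec:examples}

We first check Assumption~\ref{as:R} by hand in two familiar situations, and then show that it
cannot be removed. The Hamiltonian is~\eqref{eq:Hquad} throughout.

\subsection{Equilibria and invariant tori}
Suppose that $b(x_*)=0$ and that $f(x_*)-f(x)\geq c|x-x_*|^q$ for some $c>0$ and $q\geq2$. Then
$Z^0=f(x_*)$ and $\mu=\delta_{(x_*,0)}$. Taking $w=0$ in~\eqref{eq:Z0} gives
$Z^0(V)\leq\max(f+V)$, so Assumption~\ref{as:R} holds with $\alpha=1/(q-1)$. The matrix~$K$ is the
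smallest symmetric solution of the algebraic equation $\RR((x_*,0),K)=0$, however degenerate
$\nabla b(x_*)$ and $\nabla^2f(x_*)$ may be. For $b=0$ and $D=I$ we recover the harmonic
approximation $Z^1=-\frac12\Tr\sqrt{-\nabla^2f(x_*)}$.

Suppose instead that $H(x,\nabla u)=Z^0$ has a smooth solution, and that the flow of
$b+D\nabla u$ is smoothly conjugate to a Diophantine linear flow. Let $s=\|V\|_{C^1}$ and
let~$V_r$ be a mollification of~$V$ at scale~$r$. The equation
$(b+D\nabla u)\cdot\nabla\chi=\int V_r\,d\mu-V_r$ has a solution with
$\|\chi\|_{C^1}\leq Csr^{-l}$, for some fixed~$l$. Taking $w=u+\chi$ in~\eqref{eq:Z0} yields
\[
Z^0(V)\leq Z^0+\int V\,d\mu+Csr+Cs^2r^{-2l},
\]
and the choice $r=s^{1/(2l+1)}$ gives Assumption~\ref{as:R}; see~\cite{SZZ} for related estimates.
All exponents vanish, so $Z^1=-\frac12\int\dv b\,d\mu$ by Remark~\ref{rem:lyap}.

\subsection{A ring at critical driving}
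\label{sec:ring}
On $\R/2\pi\mathbb Z$, let $\sigma=1$, $a(x)=2|\sin(x/2)|$, and
\[
b=\frac4\pi,\qquad f(x)=\frac{b^2-a(x)^2}2=\frac{b^2}2+\cos x-1 .
\]
The constant~$b$ is the mean of~$a$, so $u'=a-b$ defines a periodic~$C^{1,1}$ function, and
$H(x,u')=0$. On the graph of~$u'$ the dynamics is $\dot x=a(x)$. Hence $Z^0=0$, and the only
instanton measure is the Dirac mass at the hyperbolic point~$(0,-b)$. There $\RR=K^2-1$, so $K=-1$
and~\eqref{eq:main} would give $Z_\eps\sim-\eps/2$.

This is false. Let $s=\sqrt{a^2+\eps}$, let~$\rho$ be the probability density proportional
to~$1/s$, and set $w=s+\eps\rho'/(2\rho)$. The diffusion with drift~$w$ has invariant
density~$\rho$. Since $s\rho$ is constant, $a$ is even and~$\rho'$ is odd, we have
$\int(b-a)w\rho=0$. Using $|w-a|\leq2\eps/s$, we find
\[
Z_\eps\geq J_\eps(w-b)=\int\Big(bw-\frac{a^2+w^2}2\Big)\rho=-\frac12\int(w-a)^2\rho
\geq-2\eps^2\,\frac{\int s^{-3}}{\int s^{-1}}\geq-\frac{C\eps}{\log(1/\eps)} .
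\]
The controlled process avoids the cost of confinement by going around the ring once in every time
of order~$\log(1/\eps)$. This value of~$b$ is the threshold between pinned and running instantons,
a transition studied by WKB methods in~\cite{PD}. Thus analyticity of the data, together with uniqueness
and hyperbolicity of~$\mu$, does not imply~\eqref{eq:main}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Discussion}
\label{sec:discussion}

On a torus with constant nondegenerate noise, the first order instanton expansion remains valid at
infinite times as soon as the zero temperature free energy has a H\"older response. This is the case
for almost every observable of finite smoothness. The logarithmic excursions of
Section~\ref{sec:ring}, and the entropy terms produced by chaotic sets of
instantons~\cite{Kifer90,Ana}, can therefore affect the first order term only for an exceptional set
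of observables.

Several questions are not settled here. Theorem~\ref{thm:main} applies to any smooth observable
satisfying Assumption~\ref{as:R}, but we do not prove that this assumption is prevalent
in~$C^\infty$: the exponent~$\alpha$ we obtain tends to zero as $k\to\infty$. We have no rate for the
remainder in~\eqref{eq:main}, because the Oseledets theorem provides none. Finally,
Corollary~\ref{cor:control} measures the quality of a control by relative entropy, and it does not
bound the variance of the corresponding importance sampling estimator.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix

\section{Preliminary estimates and proof of Proposition~\ref{prop:K}}
\label{app:prelim}

\subsection{Conventions}
The change of variables $x\mapsto\sigma^{-1}x$ only changes the lattice~$\Gamma$ and preserves our
assumptions, so we take $\sigma=D=I$. We write $g=g_\eps$ and $\rho=\rho_\eps$. From now on~$X$ is the
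stationary version of the optimal process~\eqref{eq:opt}, and
\[
\GG=H_\theta(x,\nabla g)\cdot\nabla+\frac\eps2\Delta,\qquad\Xi_t=(X_t,\nabla g(X_t)).
\]
The initial $\sigma$-field~$\FF_0$ may contain further variables independent of~$B$. Functions and paths
are lifted to~$\R^d$ when needed. The constants $c,C>0$ depend only on~$H$ and may change from line to
line; other dependences are shown by subscripts.

Fix~$R$ such that $|\nabla g_\eps|\leq R-1$ for all~$\eps$, and such that $H(x,\theta)\leq Z^0+2$ implies
$|\theta|\leq R-1$. Since~$H$ is conserved and~$C^3$, for $z,z'\in\T^d\times B_R$ and $t\in\R$ we have
\begin{equation}\label{eq:flow}
|\nabla\Phi_t(z)^{\pm1}|\leq Ce^{C|t|},\qquad
|\Phi_tz-\Phi_tz'|+|\nabla\Phi_t(z)-\nabla\Phi_t(z')|\leq Ce^{C|t|}|z-z'| .
\end{equation}
Fix $A_0\geq\Lip(\nabla u)$ so large that, for $z\in\T^d\times B_R$, symmetric~$K$ and $|e|=1$,
\begin{equation}\label{eq:A0}
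Ke=-\kappa e\ \text{ with }\ \kappa\geq A_0\quad\Longrightarrow\quad e\cdot\RR(z,K)e\geq1+c\kappa^2 .
\end{equation}
We set $A=9A_0$.

\subsection{Estimates on the optimal process}
Differentiating~\eqref{eq:HJB} gives
\begin{equation}\label{eq:diff}
\GG\nabla g=-H_x(x,\nabla g),\qquad\GG\nabla^2g=-\RR\big((x,\nabla g),\nabla^2g\big).
\end{equation}
By strict convexity of~$H$, there is $\gamma>0$ such that every $w(t,x)$ with $|\nabla w|\leq R$ satisfies
\begin{equation}\label{eq:key}
(\partial_t+\GG)(w-g)\leq\partial_tw+H(x,\nabla w)+\frac\eps2\Delta w-Z_\eps-\gamma|\nabla w-\nabla g|^2 .
\end{equation}
Let~$S$ be a bounded stopping time, and let~$w$ be an $\FF_0$-measurable function, of class~$C^2$ on a
region containing $(t,X_t)$ for $t\leq S$. Define
\begin{equation}\label{eq:U}
U=(w-g)(S,X_S)-(w-g)(0,X_0)-\int_0^S\Big(\partial_tw+H(X_t,\nabla w)+\frac\eps2\Delta w-Z_\eps\Big)dt .
\end{equation}
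By It\^o's formula and~\eqref{eq:key}, $U\leq\sqrt\eps\int_0^Sq\cdot dB-\gamma\int_0^S|q|^2dt$ with
$q=\nabla(w-g)$. Hence
\begin{equation}\label{eq:exp}
\E\big[e^{2\gamma U/\eps}\,\big|\,\FF_0\big]\leq1 .
\end{equation}
This also holds for $w=u$, since It\^o's formula applies to~$C^{1,1}$ functions of a nondegenerate
diffusion~\cite[Section~2.10]{Krylov}.

The following bounds are essentially known~\cite{Evans,TZ}.

\begin{lemma}\label{lem:apriori}
We have $\nabla^2g\geq-A_0I$ and
\[
\int|\nabla^2g|^2d\rho\leq C,\qquad|Z_\eps-Z^0|\leq C\eps,\qquad\int|\nabla g-\nabla u|^2d\rho\leq C\eps .
\]
\end{lemma}

\begin{proof}
At a pair~$(x,e)$ minimizing $e\cdot\nabla^2g(x)e$ over $|e|=1$, the vector~$e$ is an eigenvector, and
$e\cdot\RR e\leq0$ by~\eqref{eq:diff}. So~\eqref{eq:A0} gives the first claim. Integrating the trace
of the second equation in~\eqref{eq:diff} against~$\rho$ gives
$\int|\nabla^2g|^2d\rho\leq C\int(1+|\nabla^2g|)\,d\rho$, hence the second claim. Next,
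$H(x,\nabla g)\leq Z_\eps+C\eps$, so $Z^0\leq Z_\eps+C\eps$ by~\eqref{eq:Z0}. Finally,
integrating~\eqref{eq:key} with $w=u$ gives
$Z_\eps+\gamma\int|\nabla g-\nabla u|^2d\rho\leq Z^0+C\eps$.
\end{proof}

\subsection{Local solutions around an instanton}
Let $z\in\MM$, $(\phi_t,\theta_t)=\Phi_tz$ and $\tau>0$. For $y\in\R^d$ put
\[
\Psi_y(x)=u(y)+\nabla u(y)\cdot(x-y)-\frac A2|x-y|^2,
\]
so that $0\leq u-\Psi_y\leq A|x-y|^2$. Consider the characteristics
$(x_t(\xi),p_t(\xi))=\Phi_{t-\tau}(\xi,\nabla\Psi_y(\xi))$. As long as $\xi\mapsto x_t(\xi)$ is a
diffeomorphism, they define a~$C^2$ solution of
\begin{equation}\label{eq:w}
\partial_tw+H(x,\nabla w)=Z^0,\qquad w(\tau,\cdot)=\Psi_y,
\end{equation}
with $\nabla w(t,x_t)=p_t$ and $\nabla^2w=\nabla_\xi p_t(\nabla_\xi x_t)^{-1}$. Along a characteristic,
convexity of~$H$ gives
\[
\frac d{dt}(u-w)(t,x_t)=H_\theta(x_t,p_t)\cdot(\nabla u-p_t)+H(x_t,p_t)-Z^0\leq H(x_t,\nabla u)-Z^0\leq0 .
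\]
Therefore $w\leq u$. If $y=\phi_\tau$, equality holds along~$\phi$ by~\eqref{eq:graph}. Let~$K_t$
solve~\eqref{eq:Ric} with $K_\tau=-AI$. For $\xi=y=\phi_\tau$ we then have
\begin{equation}\label{eq:M}
\nabla_\xi(x_t,p_t)=(M_t,K_tM_t),\qquad\dot M_t=N_tM_t,\quad M_\tau=I,\qquad
N_t=H_{\theta x}+H_{\theta\theta}K_t,
\end{equation}
with the derivatives of~$H$ evaluated at~$\Phi_tz$.

\begin{proof}[Proof of Proposition~\ref{prop:K}]
The difference~$E$ of two solutions of~\eqref{eq:Ric} solves a linear equation
$\dot E=-\bar N^\tp E-E\bar N$. So~\eqref{eq:Ric} preserves the order of symmetric matrices, and the
same computation gives comparison with subsolutions. By~\eqref{eq:A0}, as long as~$K_t$ exists,
\begin{equation}\label{eq:Klow}
K_t\geq-\max\{A_0,\,A-(\tau-t)\}\,I .
\end{equation}
On the same interval~$M_t$ is invertible, so the solution of~\eqref{eq:w} with $y=\phi_\tau$ exists
near~$\phi$, and $\nabla^2w(t,\phi_t)=K_t$. As~$w$ touches~$u$ from below at~$\phi_t$, we get
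$K_t\leq A_0I$. Hence there is no blow-up, and~$K^\tau$ is bounded and continuous. The same argument
applies to the terminal value~$-A_0I$.

The inequality $K^s(\Phi_\tau z)\geq-AI$ implies $K^{\tau+s}(z)\geq K^\tau(z)$. By bounded convergence,
$K(\Phi_tz)=\lim_\tau K^{\tau-t}(\Phi_tz)$ solves~\eqref{eq:Ric}. Finally, any solution on~$[0,\infty)$
stays above~$-A_0I$, since otherwise~\eqref{eq:A0} would drive its smallest eigenvalue to~$-\infty$ in
finite time. It therefore dominates $K^{\tau-t}(\Phi_tz)$ for all $\tau\geq t$.
\end{proof}

\begin{lemma}\label{lem:tube}
There is $C_1>0$ with the following property. Let $z\in\MM$, $\tau\geq1$, $r=e^{-C_1\tau}$ and
$|y-\phi_\tau|\leq r$. Then~\eqref{eq:w} has a~$C^2$ solution on
$\{0\leq t\leq\tau,\ |x-\phi_t|<2r\}$, which satisfies
\[
w\leq u,\qquad|\nabla w|\leq R,\qquad|\nabla^2w-K^{\tau-t}(\Phi_tz)|\leq1/\tau .
\]
\end{lemma}

\begin{proof}
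Let $r'=e^{-C_2\tau}\geq r$ and $|\xi-\phi_\tau|<r'$. The point $(\xi,\nabla\Psi_y(\xi))$ is
within~$Cr'$ of~$\Phi_\tau z$, and $\nabla^2\Psi_y=-AI$. By~\eqref{eq:flow} and~\eqref{eq:M},
\[
\nabla_\xi(x_t,p_t)=(M_t,K_tM_t)+\OO(e^{C\tau}r'),\qquad|p_t-\theta_t|\leq Ce^{C\tau}r' .
\]
Since~$K_t$ is bounded, $|M_t^{\pm1}|\leq e^{C\tau}$. Choose~$C_2$ so large that
$|M_t^{-1}\nabla_\xi x_t-I|\leq1/2$, $|p_t-\theta_t|\leq1$ and
$|\nabla_\xi p_t(\nabla_\xi x_t)^{-1}-K_t|\leq1/\tau$. Then~$x_t$ is a diffeomorphism
of~$B(\phi_\tau,r')$ onto a set containing $B(x_t(\phi_\tau),e^{-C\tau}r'/2)$. As
$|x_t(\phi_\tau)-\phi_t|\leq Ce^{C\tau}r$, this set contains $B(\phi_t,2r)$ when~$C_1$ is large enough.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The optimal process produces no information}
\label{app:info}

In this appendix and the next, Assumptions~\ref{as:H} and~\ref{as:R} are in force.
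Applying~\eqref{eq:subgrad} to~$-V$, we see that every instanton measure~$\mu$ satisfies
\begin{equation}\label{eq:resp}
0\leq Z^0(V)-Z^0-\int V\,d\mu\leq C\|V\|_{C^1}^{1+\alpha}\qquad\text{for }\|V\|_{C^1}\leq1 .
\end{equation}
This determines the projection of~$\mu$ on~$\T^d$, and hence~$\mu$ itself by~\eqref{eq:graph}. The
instanton measure is thus unique. By~\eqref{eq:graph} again, the flow on its support~$\MM$ is uniquely
ergodic.

We set $L=\log(1/\eps)$ and $a=\alpha/4$. We cut~$\T^d$ into~$\OO(\eps^{-d/2})$ congruent small copies
of a fundamental parallelepiped, of diameter at most~$\sqrt\eps$, and denote by~$[x]$ the cell
containing~$x$. Shannon entropy is denoted by~$\Ent$ and mutual information by~$\mathsf I$.

\begin{proposition}\label{prop:info}
For every $\kappa>0$ and $\tau=\kappa L$, we have $\Ent\big([X_\tau]\,\big|\,X_0\big)=\oo(L)$ as
$\eps\to0$.
\end{proposition}

Most of the proof concerns bridges. Fix $\nu>\kappa$ and let $n=\nu L$. Let~$X'$ be a copy of
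$(X_t)_{t\in[0,n]}$ with the same end points, conditionally independent of~$X$ given~$(X_0,X_n)$.
Thus~$X'$ has the same law as~$X$. We shall show that
\begin{equation}\label{eq:bridge}
\Ent\big([X_\tau]\,\big|\,X_0,X_n\big)=\oo(L).
\end{equation}

\subsection{Two bridges have the same occupation measure}
The idea of exchanging pieces of nearly optimal orbits comes from ergodic optimization; see for
instance~\cite{BQ}. Let~$V$ be smooth with $\|V\|_{C^1}\leq1$, and put
\[
\bar V=\int V\,d\mu,\qquad S=\int_0^nV(X_t)\,dt,\qquad S'=\int_0^nV(X'_t)\,dt,\qquad s=\eps^{1/4}.
\]
Take a minimizer in~\eqref{eq:Z0} for $H+sV$, whose gradient is bounded by~$R$, and let~$w$ be its
mollification at scale~$\sqrt\eps$. Jensen's inequality gives $H(x,\nabla w)+sV\leq Z^0(sV)+C\sqrt\eps$,
and we have $|\Delta w|\leq C/\sqrt\eps$. By~\eqref{eq:resp} and Lemma~\ref{lem:apriori}, the
functional~\eqref{eq:U} on~$[0,n]$ satisfies
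\[
U\geq(w-g)(X_n)-(w-g)(X_0)+s(S-n\bar V)-Cn(s^{1+\alpha}+\sqrt\eps).
\]
The same holds for the functional~$U'$ of~$X'$. The boundary terms are the same for both paths, and have
mean zero by stationarity. By~\eqref{eq:exp} and Jensen's inequality,
\[
\E\max(U,U')\leq\frac\eps{2\gamma}\log\E\big[e^{2\gamma U/\eps}+e^{2\gamma U'/\eps}\big]\leq C\eps .
\]
Therefore $\E\max(S,S')\leq n\bar V+Cn\eps^a$. Since $\E S=n\int V\,d\rho$, using both~$V$ and~$-V$
gives
\begin{equation}\label{eq:occ}
\Big|\int V\,d\rho-\bar V\Big|\leq C\eps^a,\qquad\E|S-S'|\leq Cn\eps^a .
\end{equation}
By Kantorovich duality, \eqref{eq:graph} and Lemma~\ref{lem:apriori}, the first bound yields a coupling
of~$X_0$ with a variable $z\sim\mu$ such that
\begin{equation}\label{eq:coupling}
\E|\Xi_0-z|\leq C\eps^a .
\end{equation}

\subsection{Good paths}
Fix an integer $N\geq2$ and let $m=n/N$. Call $z\in\MM$ \emph{regular} if
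\begin{equation}\label{eq:reg}
|v|^2\leq e^{m/N^2}\,|\nabla\Phi_m(z)v|\,|\nabla\Phi_{-m}(z)v|\qquad\text{for all }v\in\R^{2d}.
\end{equation}
By the two-sided Oseledets theorem~\cite{Arnold}, for $\mu$-almost every~$z$ there is a splitting
$v=\sum_iv_i$ with exponents~$\lambda_i$, whose angles decay subexponentially along the orbit. Thus, for
every $\eta>0$, there is $c_{z,\eta}>0$ such that
$|\nabla\Phi_t(z)v|\geq c_{z,\eta}e^{\lambda_it-\eta|t|}|v_i|$ for all~$i$, $v$ and $t\in\R$. Choose~$i$
with $|v_i|\geq|v|/(2d)$ and take $t=\pm m$. This shows that the $\mu$-measure of the regular points tends
to one as $m\to\infty$, that is as $\eps\to0$.

Let $F=(H_\theta,-H_x)$. We call a continuous path on~$[0,n]$ \emph{good} if
\begin{enumerate}
\item[(G1)] $|\Xi_t-\Xi_0-\int_0^tF(\Xi_s)\,ds|\leq\sqrt\eps L$ for all~$t$;
\item[(G2)] $|\nabla g(X_t)-\nabla u(X_t)|\leq\eps^{1/4}$ for all~$t$;
\item[(G3)] for $0<j<N$, the point~$\Xi_{jm}$ is within~$\eps^{a/2}$ of a regular point~$z_j$.
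\end{enumerate}
The path~$X$ is good with probability tending to one. Indeed, by~\eqref{eq:diff}, the process in~(G1) is the
martingale $\sqrt\eps\,(B_t,\int_0^t\nabla^2g\,dB)$. So~(G1) fails with probability at most~$Cn/L^2$, by
Doob's inequality and Lemma~\ref{lem:apriori}. Under~(G1) we have
\begin{equation}\label{eq:mod}
|\Xi_t-\Xi_s|\leq C|t-s|+2\sqrt\eps L .
\end{equation}
If (G1) holds and (G2) fails, it follows that $\int_0^n|\nabla g-\nabla u|^2(X_t)\,dt\geq c\eps^{3/4}$.
This has probability at most~$Cn\eps^{1/4}$. Lastly, (G3) follows from~\eqref{eq:coupling}, stationarity
and a union bound over the $N-1$ values of~$j$.

By Gronwall's lemma, (G1) also implies
\begin{equation}\label{eq:pseudo}
|\Xi_{s+t}-\Phi_t\Xi_s|\leq Ce^{C|t|}\sqrt\eps L\qquad\text{whenever }s,\,s+t\in[0,n].
\end{equation}

\subsection{Describing one bridge in terms of the other}
Let $r=\eps^{a/3}$. Let $\chi\geq0$ be a smooth function supported in the unit ball and equal to one on the
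ball of radius~$1/2$, and let~$\chi_r$ be the periodization of~$\chi(\cdot/r)$. Its Fourier coefficients satisfy
$\sum_k(1+|k|)|\widehat{\chi_r}(k)|\leq C/r$. Applying~\eqref{eq:occ} to each Fourier mode, we obtain
\[
\E\sup_{y\in\T^d}\left|\int_0^n\big(\chi_r(X'_t-y)-\chi_r(X_t-y)\big)\,dt\right|\leq\frac{Cn\eps^a}r .
\]
Suppose that~$X'$ is good and that some point $y=X'_{t_0}$ is at distance more than~$r$ from the
curve~$X([0,n])$. Then the integral above is at least~$cr$, by~\eqref{eq:mod}. This has probability at most
$Cn\eps^a/r^2\to0$. Hence the event
\[
\Omega=\big\{X\text{ and }X'\text{ are good, and every point of }X'\text{ is within }r\text{ of }X([0,n])\big\}
\]
has probability tending to one.

Fix $\beta\in(0,a/4)$ and set $h=\eps^\beta$. Let $\ell=c_1L$, where $c_1>0$ depends only on~$H$ and is so
small that the factors~$e^{C\ell}$ coming from~\eqref{eq:flow} and~\eqref{eq:pseudo} are at
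most~$\eps^{-a/12}$. On~$\Omega$, for each integer $j\geq0$ with $j\ell\leq n$, let~$s_j$ be the first time at which
$|X_{s_j}-X'_{j\ell}|\leq r$. Let $\bar s_j=h\lfloor s_j/h\rfloor$. We define the \emph{code}
$\mathfrak c=(\bar s_j)_j$ on~$\Omega$, and $\mathfrak c=\partial$ outside~$\Omega$. It has at most
$n/\ell+1$ entries, each taking at most $n/h+1$ values. Hence
\begin{equation}\label{eq:code}
\Ent(\mathfrak c)\leq C_\nu\beta L+\oo(L).
\end{equation}
By~(G2), $|\Xi_{s_j}-\Xi'_{j\ell}|\leq Cr$. For $0\leq t\leq\ell$ with $j\ell+t\leq n$, the
estimates~\eqref{eq:flow} and~\eqref{eq:pseudo} then give
$|\Xi'_{j\ell+t}-\Phi_{t+s_j-\bar s_j}\Xi_{\bar s_j}|\leq C\eps^{-a/12}r\leq Ch$. Since~$F$ is bounded along
these orbits and $0\leq s_j-\bar s_j\leq h$, we conclude that
\begin{equation}\label{eq:decode}
|\Xi'_{j\ell+t}-\Phi_t\Xi_{\bar s_j}|\leq Ch .
\end{equation}
So~$X$ and a code $\mathfrak c\neq\partial$ determine the whole path~$\Xi'$ up to an error~$Ch$.

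\subsection{From a small power of the temperature to the thermal scale}
The next lemma plays the role of the avalanche principle~\cite{GS}, but it needs no gap between Lyapunov
exponents.

\begin{lemma}\label{lem:rigid}
Given~$\nu$ and~$\beta$, let~$N$ be large enough, and then~$\eps$ small enough. If~$X'$ and~$X''$ are good
paths with the same end points and $\sup_t|\Xi''_t-\Xi'_t|\leq Ch$, then
\[
\sup_t|X''_t-X'_t|\leq C_Ne^{Cm}\sqrt\eps L .
\]
\end{lemma}

\begin{proof}
Let $v_j=\Xi''_{jm}-\Xi'_{jm}$, so that $v_0=v_N=0$. Let~$z_j$ be the regular points given by~(G3) for~$X'$.
As $\eps^{a/2}\leq h$, the estimates~\eqref{eq:flow} and~\eqref{eq:pseudo} give, for $0<j<N$,
\[
|v_{j\pm1}-\nabla\Phi_{\pm m}(z_j)v_j|\leq Ce^{Cm}h|v_j|+\omega,\qquad\omega=Ce^{Cm}\sqrt\eps L .
\]
We also have $|v_j|\leq Ce^{Cm}|\nabla\Phi_{\pm m}(z_j)v_j|$. Since $m=\nu L/N$, we can take~$N$ so large that
$e^{2Cm}h\to0$. The first error term is then at most $\frac12|\nabla\Phi_{\pm m}(z_j)v_j|$ for small~$\eps$.
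Setting $\delta_j=\max(|v_j|,\omega)$, we get $|\nabla\Phi_{\pm m}(z_j)v_j|\leq4\delta_{j\pm1}$. Now
\eqref{eq:reg} gives
\[
\delta_j^2\leq16\,e^{m/N^2}\delta_{j-1}\delta_{j+1},
\]
an inequality which is trivially true when $\delta_j=\omega$. Thus the second differences of~$\log\delta_j$ are
at least $-(m/N^2+\log16)$, while $\delta_0=\delta_N=\omega$. The discrete maximum principle yields
\[
\log\delta_j\leq\log\omega+\frac{j(N-j)}2\Big(\frac m{N^2}+\log16\Big)\leq\log\omega+m+C_N .
\]
Intermediate times are handled by~\eqref{eq:flow} and~\eqref{eq:pseudo}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:info}}
Given~$X$ and a code $\mathfrak c\neq\partial$, the path~$X'$ is good, has the end points of~$X$ and
satisfies~\eqref{eq:decode}. By Lemma~\ref{lem:rigid}, the cell~$[X'_\tau]$ can take at most
$C_N(e^{Cm}L)^d$ values. If $\mathfrak c=\partial$, it takes at most~$C\eps^{-d/2}$ values. By conditional
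independence and~\eqref{eq:code},
\begin{align*}
\Ent\big([X_\tau]\,\big|\,X_0,X_n\big)&=\Ent\big([X'_\tau]\,\big|\,X\big)
\leq\Ent(\mathfrak c)+\Ent\big([X'_\tau]\,\big|\,X,\mathfrak c\big)\\
&\leq C_\nu\beta L+\frac{C\nu}NL+CL\,\PP(\Omega^c)+\oo(L).
\end{align*}
Letting $\eps\to0$, then $N\to\infty$, then $\beta\to0$ proves~\eqref{eq:bridge}.

It remains to remove the conditioning on~$X_n$. Let $\iota(t)=\mathsf I(X_0;X_t)$, a nonnegative and
nonincreasing function. The drift of~$X$ is bounded. So, by Girsanov's theorem, the law of~$X_t$
given~$X_0$ has at time $t=\eps$ a relative entropy at most~$C$ with respect to a periodized Gaussian of
variance~$\eps^2$. The density of the latter is at most~$C\eps^{-d}$. The relative entropy of that law with
respect to the uniform measure is thus at most~$CL$, and hence $\iota(\tau)\leq\iota(\eps)\leq CL$.

By the chain rule, the Markov property and stationarity,
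\[
\Ent\big([X_\tau]\,\big|\,X_0\big)-\Ent\big([X_\tau]\,\big|\,X_0,X_n\big)
\leq\mathsf I(X_\tau;X_n\,|\,X_0)=\iota(n-\tau)-\iota(n).
\]
Fix an integer~$M$ and average this inequality over $n=2\tau,\dots,(M+1)\tau$. The right hand side
telescopes, and~\eqref{eq:bridge} applies to each of these~$M$ values. We obtain
$\Ent([X_\tau]\,|\,X_0)\leq CL/M+\oo(L)$. Since~$M$ is arbitrary, the proposition follows.\qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

We take~$z\sim\mu$ as in~\eqref{eq:coupling}, with $(X_0,z)$ independent of~$B$, and let
$\FF_0=\sigma(X_0,z)$. We write $(\phi_t,\theta_t)=\Phi_tz$. By~\eqref{eq:flow}, \eqref{eq:coupling}
and~\eqref{eq:pseudo}, for fixed~$\kappa$ and with probability tending to one,
\begin{equation}\label{eq:track}
|\Xi_t-\Phi_tz|\leq Ce^{Ct}\eps^{a/2}\qquad\text{for all }t\leq\kappa L .
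\end{equation}

\subsection{Upper bound on the free energy}
Let $\tau=\kappa L$ and $r=e^{-C_1\tau}$, with~$C_1$ from Lemma~\ref{lem:tube}. We fix~$\kappa$ so small that,
by~\eqref{eq:track}, the event $\{\sup_{t\leq\tau}|X_t-\phi_t|<r\}$ has probability tending to one. Define a
label~$\mathfrak l$, equal to~$[X_\tau]$ on this event and to~$\partial$ otherwise. By
Proposition~\ref{prop:info},
\begin{equation}\label{eq:label}
\Ent(\mathfrak l\,|\,\FF_0)\leq\log2+\Ent\big([X_\tau]\,\big|\,X_0\big)=\oo(L).
\end{equation}

To each possible label~$l$ we attach a functional~$U_l$ of the form~\eqref{eq:U}. For $l=\partial$, take
$w=u$ and $S=\tau$. For a cell~$l$ meeting~$B(\phi_\tau,r)$, choose an $\FF_0$-measurable point~$y$ in the
intersection. Then take~$w$ from Lemma~\ref{lem:tube}, and let~$S$ be the minimum of~$\tau$ and the first time
at which $|X_t-\phi_t|\geq r$. If $S=0$, or if the cell does not meet the ball, set $U_l=0$.

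Each~$U_l$ satisfies~\eqref{eq:exp}. The label depends on the future of the path, but the resulting bias is
controlled by its entropy, as in~\cite{RZ}. Indeed, with $\pi(l)=\PP(\mathfrak l=l\,|\,\FF_0)$, Jensen's
inequality gives
\[
\E\Big[\frac{2\gamma}\eps U_{\mathfrak l}+\log\pi(\mathfrak l)\Big]
\leq\log\E\sum_l\pi(l)\,e^{2\gamma U_l/\eps}\leq0 .
\]
By~\eqref{eq:label}, $\E U_{\mathfrak l}\leq\eps\,\oo(L)$.

Now consider
\[
W=(u-g)(X_\tau)-(u-g)(X_0)+\tau(Z_\eps-Z^0),
\]
whose mean is $\tau(Z_\eps-Z^0)$ by stationarity. If $\mathfrak l=\partial$, the bounds
$H(x,\nabla u)\leq Z^0$ and $|\Delta u|\leq C$ give $W\leq U_\partial+C\eps\tau$. If~$\mathfrak l$ is a cell,
then $S=\tau$, $w(0,X_0)\leq u(X_0)$, and $w(\tau,X_\tau)\geq u(X_\tau)-A\eps$ because
$|X_\tau-y|\leq\sqrt\eps$. Moreover $\Delta w\leq\Tr K(\Phi_tz)+C/\tau$, since $K^{\tau-t}\leq K$. Hence,
by~\eqref{eq:w},
\[
W\leq U_{\mathfrak l}+\frac\eps2\int_0^\tau\Tr K(\Phi_tz)\,dt+C\eps .
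\]
The matrix~$K$ is bounded and~$\Phi_tz$ has law~$\mu$. Taking expectations, we find
\[
\tau(Z_\eps-Z^0)\leq\eps\,\oo(L)+\eps\tau Z^1+C\eps\tau\,\PP(\mathfrak l=\partial)+C\eps .
\]
Dividing by $\eps\tau=\eps\kappa L$ gives
\begin{equation}\label{eq:upper}
\limsup_{\eps\to0}\frac{Z_\eps-Z^0}\eps\leq Z^1 .
\end{equation}

\subsection{Lower bound on the Hessian}
From now on~$\tau$ is fixed, independently of~$\eps$. Let $K_t=K^{\tau-t}(\Phi_tz)$, let~$M_t$ and~$N_t$ be as
in~\eqref{eq:M}, and put $Q_t=\nabla^2g(X_t)-K_t$. Expanding~$\RR$ in its second argument,
\[
\RR(\Xi_t,K_t+Q_t)=\RR(\Phi_tz,K_t)+N_t^\tp Q_t+Q_tN_t+Q_tH_{\theta\theta}(\Xi_t)Q_t
+\OO\big(|\Xi_t-\Phi_tz|(1+|Q_t|)\big).
\]
By~\eqref{eq:Ric} and~\eqref{eq:diff}, the drift of $M_t^\tp Q_tM_t$ is therefore at most
$C_\tau|\Xi_t-\Phi_tz|(1+|Q_t|)\,I$. Moreover $Q_\tau=\nabla^2g(X_\tau)+AI\geq0$ by
Lemma~\ref{lem:apriori}. Conditioning on~$\FF_0$, we obtain
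\begin{equation}\label{eq:hess}
\nabla^2g(X_0)\geq K^\tau(z)-\zeta_\eps I,\qquad
\zeta_\eps=C_\tau\,\E\Big[\int_0^\tau|\Xi_t-\Phi_tz|(1+|Q_t|)\,dt\,\Big|\,\FF_0\Big].
\end{equation}
The distance $|\Xi_t-\Phi_tz|$ is bounded, and tends to zero in probability by~\eqref{eq:track}. Since
$\E|Q_t|^2\leq C$, the Cauchy--Schwarz inequality gives $\E\zeta_\eps\to0$. Taking the trace and expectation
in~\eqref{eq:hess}, and letting $\eps\to0$ and then $\tau\to\infty$, we get
\begin{equation}\label{eq:trlow}
\liminf_{\eps\to0}\frac12\int\Delta g_\eps\,d\rho_\eps\geq Z^1 .
\end{equation}

\subsection{Conclusion}
We use a form of the semiconvexity of $\eps\mapsto Z_\eps$ found in~\cite{TZ}. The identity
$\int\GG\log\rho\,d\rho=0$ and Lemma~\ref{lem:apriori} give
\[
\frac\eps2\int|\nabla\log\rho|^2d\rho=-\int\dv\big(H_\theta(x,\nabla g)\big)\,d\rho\leq C .
\]
Let $\eta\in(0,1)$, $\eps'=(1+\eta)\eps$ and $g'=g_{\eps'}$. Integrating~\eqref{eq:key} with $w=g'$
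against~$\rho$ yields
\[
Z_{\eps'}-Z_\eps\geq\frac{\eta\eps}2\int\Delta g'\,d\rho+\gamma\|\nabla g'-\nabla g\|_{L^2(\rho)}^2 .
\]
By integration by parts,
$\int\Delta(g'-g)\,d\rho\geq-C\eps^{-1/2}\|\nabla g'-\nabla g\|_{L^2(\rho)}$. Young's inequality then gives
\begin{equation}\label{eq:convex}
Z_{(1+\eta)\eps}-Z_\eps\geq\eta\eps\Big(\frac12\int\Delta g_\eps\,d\rho_\eps-C\eta\Big).
\end{equation}
Sum~\eqref{eq:convex} over the temperatures $\eps(1+\eta)^{-j}$, $j\geq1$. With~\eqref{eq:trlow}, this gives
$\liminf(Z_\eps-Z^0)/\eps\geq Z^1-C\eta$. As~$\eta$ is arbitrary, this and~\eqref{eq:upper}
prove~\eqref{eq:main}.

Inserting~\eqref{eq:main} into~\eqref{eq:convex} gives
$\limsup\frac12\int\Delta g_\eps\,d\rho_\eps\leq Z^1+C\eta$. Thus
$\int\Delta g_\eps\,d\rho_\eps\to\int\Tr K\,d\mu$. The matrices $\nabla^2g(X_0)-K^\tau(z)+\zeta_\eps I$ and
$K-K^\tau$ are nonnegative, so their norms are bounded by their traces. Therefore
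\[
\limsup_{\eps\to0}\E\big|\nabla^2g(X_0)-K(z)\big|\leq2\int\Tr(K-K^\tau)\,d\mu .
\]
The right hand side tends to zero as $\tau\to\infty$. Together with~\eqref{eq:coupling}, this
proves~\eqref{eq:jet}.\qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Theorem~\ref{thm:ae}}
\label{app:ae}

Estimating one coordinate at a time is a common device in prevalence results for ergodic optimization;
see~\cite{BZ}. Since $\|e_j\|_{C^k}\leq Cj^{k/d}$, the series defining~$f$ converges almost surely in~$C^k$.
For the Hamiltonian $H=H_0+f$, set
\[
\mathcal Q(V)=Z^0(V)+Z^0(-V)-2Z^0 .
\]
This function of~$V$ is convex, and $2$-Lipschitz for the uniform norm.

Fix~$j$ and condition on~$(\xi_i)_{i\neq j}$. As a function of the coefficient $s=\delta j^{-p}\xi_j$
of~$e_j$, the constant~$Z^0$ is convex and $1$-Lipschitz. Its second derivative is thus a nonnegative
measure~$\mathfrak m$ of mass at most~$2$. By the Hardy--Littlewood maximal inequality, outside a set of
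values of~$s$ of Lebesgue measure at most~$C/\Lambda$, we have $\mathfrak m([s-t,s+t])\leq\Lambda t$ for all
$t>0$. For such~$s$ it follows that $\mathcal Q(te_j)\leq\Lambda t^2$ for all $t\in\R$. The law of~$s$ has a
density bounded by~$j^p/\delta$. Taking $\Lambda=\lambda j^{p+2}$ and summing over~$j$, we see that
\begin{equation}\label{eq:quad}
\mathcal Q(te_j)\leq\lambda j^{p+2}t^2\qquad\text{for all }j\geq1,\ t\in\R,
\end{equation}
with probability at least $1-C/(\delta\lambda)$. Almost surely, \eqref{eq:quad} therefore holds for some
finite~$\lambda$.

Let $\|V\|_{C^1}=s\in(0,1]$ and $J\geq1$. Apply to~$V$ a smooth Fourier cutoff at frequency~$cJ^{1/d}$. This
gives $V_J=\sum_{j\leq J}c_je_j$ with $|c_j|\leq2s$ and $\|V-V_J\|_\infty\leq CsJ^{-1/d}$. By convexity
and~\eqref{eq:quad},
\[
\mathcal Q(V)\leq CsJ^{-1/d}+\frac1J\sum_{j\leq J}\mathcal Q(Jc_je_j)\leq CsJ^{-1/d}+4\lambda J^{p+4}s^2 .
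\]
The choice $J=\lceil s^{-1/(p+5)}\rceil$ proves Assumption~\ref{as:R} with $\alpha=1/(d(p+5))$.

For given~$C$ and~$\alpha$, the inequality in Assumption~\ref{as:R} defines a closed set of
potentials~$f$. So the set of~$f\in C^k$ for which the assumption holds is Borel. With uniform~$\xi_j$, the law
of the series is compactly supported in~$C^k$. Applying the above to $H_0+f_0$, for each $f_0\in C^k$, proves
prevalence.\qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Corollary~\ref{cor:control}}
\label{app:control}

Take $D=I$ and $\tau\geq8A_0$. Under the feedback~\eqref{eq:v}, the process is exactly
$\phi_t+\sqrt\eps\,\zeta_t$, where~$\zeta$ is the centered Gaussian process
\[
d\zeta_t=N_t\zeta_t\,dt+dB_t,\qquad N_t=\nabla b(\phi_t)+K_t,\qquad\zeta_0=0 .
\]
We first bound~$\zeta$ at the ends of the blocks $[j\tau,(j+1)\tau]$. Consider one block, shifted
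to~$[0,\tau]$. Let~$\widehat K_t$ solve~\eqref{eq:Ric} on it with terminal value~$-A_0I$. Then
$\widehat K_t-K_t$ is positive definite, and its inverse~$G_t$ solves
\[
\dot G_t=N_tG_t+G_tN_t^\tp+I,\qquad G_\tau=\frac I{8A_0}.
\]
This is the covariance equation of~$\zeta$. Hence $G_\tau=PG_0P^\tp+\Sigma$, where~$P$ is the propagator
of~$N_t$ over the block and~$\Sigma$ is the covariance added by the noise. We have $\widehat K_0\leq A_0I$,
and $K_0\geq-A_0I$ by~\eqref{eq:Klow}, so $G_0\geq I/(2A_0)$. It follows that $|P|\leq1/2$ and
$\Sigma\leq I/(8A_0)$. Consequently $\E|\zeta_{j\tau}|^2\leq C$, uniformly in~$j$ and~$\tau$, and
$\sup_t\E|\zeta_t|^2\leq C_\tau$.

We now expand the reward around~$\phi_t$. The terms linear in~$\zeta$ have mean zero, so
\[
\E\Big[f-\tfrac12|v^\tau|^2\Big]=f(\phi_t)-\tfrac12|\theta_t|^2
+\frac\eps2\,\E\big[\zeta_t\cdot(H_{xx}-K_t^2)\zeta_t\big]+\OO_\tau(\eps^{3/2}),
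\]
where $H_{xx}=\nabla^2f+\theta_t\cdot\nabla^2b$ at~$\phi_t$. By~\eqref{eq:graph},
$f(\phi_t)-\frac12|\theta_t|^2=Z^0-\frac d{dt}u(\phi_t)$. Inside a block, It\^o's formula and~\eqref{eq:Ric}
give
\[
\frac d{dt}\E[\zeta_t\cdot K_t\zeta_t]=\Tr K_t-\E\big[\zeta_t\cdot(H_{xx}-K_t^2)\zeta_t\big].
\]
The boundary terms are at most~$C$ for each block. Summing over blocks, we obtain
\[
\liminf_{\eps\to0}\frac{J_\eps(v^\tau)-Z^0}\eps\geq
\inf_{z'\in\MM}\frac1{2\tau}\int_0^\tau\Tr K^{\tau-t}(\Phi_tz')\,dt-\frac C\tau .
\]
Fix $s>0$. We have $K^{\tau-t}\geq K^s$ for $t\leq\tau-s$, the function~$K^s$ is continuous, and the flow
on~$\MM$ is uniquely ergodic. So the lower limit of the right hand side as $\tau\to\infty$ is at least
$\frac12\int\Tr K^s\,d\mu$, which increases to~$Z^1$ as $s\to\infty$. We conclude with~\eqref{eq:main} and the
inequality $J_\eps(v^\tau)\leq Z_\eps$.\qed

\end{document}
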